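# Worst-Case Convergence Rates of Masked Symmetric Nonnegative Matrix Factorization in Incomplete Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Masked Symmetric Nonnegative Matrix Factorization fits the observed entries of a network, and its penalized form is solved by alternating nonnegative least squares. This paper studies how strong a convergence guarantee the method admits when the mask is symmetric and contains the diagonal. For rank $r$ and $n\ge\max\{6,2^r\}$ nodes, the best exponent $\gamma$ in a universal error bound $O(k^{-\gamma})$ after $k$ iterations is $2^{-\Theta(nr)}$. An exponent exponentially small in $n$ already occurs at rank one, on an unweighted graph of maximum degree five with a unique global minimizer. For noiseless data with a unique factorization, the same behavior occurs at rank three, whereas in ranks one and two every run converging to the solution has error $O(k^{-1/2})$. The examples use specially designed masks. For every positive penalty parameter, the rank-one and noiseless examples are slow on an open set of initial points.

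## 1. Introduction

### 1.1. Background and Motivation

**Symmetric Nonnegative Matrix Factorization (SymNMF)** detects communities by approximating a similarity matrix by $UU^T$ with $U\ge0$. A common approach replaces $UU^T$ by $UV^T$, penalizes $U-V$, and updates the factors alternately [2]. Zhu et al. [3] and Li et al. [4] proved that a finite penalty can force the factors to agree, and that the iterates converge at least sublinearly. Yang et al. [5] extended the exact penalty property to more general models.

For incomplete networks, Liu, Gu and Zhang [1] proposed **Masked SymNMF**, which fits only the observed entries. Their **Alternating Nonnegative Least Squares (ANLS)** algorithm has bounded iterates when the diagonal is observed, and its limit points are stationary. They give no rate. Their Table 1 also reports much longer running times with a mask than without one. This raises the question of how far their convergence theorem can be strengthened.

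Rates of descent methods are governed by Łojasiewicz exponents [6], whose worst-case values were recently studied for deep matrix factorization [7]. For general polynomial systems, repeated squaring produces exponentially degenerate solutions [8]. The closest precedents for matrix completion are Tarnai's higher-order mechanisms [9] and Tanigawa's positive semidefinite completion problems with singularity degree linear in $n$ [10]. Our rank-three example follows their idea of chaining tangencies.

These examples do not determine the behavior of ANLS or its dependence on the rank. In particular, semidefinite systems of order $n$ always have a local error bound with exponent $2^{-(n-1)}$ [11], and the degeneracy constructed here exceeds that limit when $r$ is large. At rank one, missing entries are known to make global optimization NP-hard [12]. That result does not address the speed of convergence near a global minimizer.

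### 1.2. Contributions

All results concern symmetric masks containing the diagonal.

- We show that the worst-case convergence exponent lies between $2^{-9nr}$ and $2^{-nr/300}$ for $n\ge\max\{6,2^r\}$ (Theorem 6). The guaranteed rate combines standard tools, and the matching examples are the main contribution.
- At rank one, we construct an unweighted graph with $20m+4$ nodes on which the error has exact order $k^{-1/(2^{m+1}-2)}$ for an open set of initial points. For penalties above 5, almost no initial point approaches the minimizer faster (Theorem 2).
- For noiseless data with an isolated solution, we identify three as the smallest rank at which the exponent can be exponentially small (Theorems 3 and 4).
- For $3\le r\le n/4$, we give noiseless examples with exponent at most $2^{-nr\exp(-C\sqrt{\log r})}$, where $C$ is an absolute constant (Theorem 5).

### 1.3. Outline of the Paper

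Section 2 recalls the model and the algorithm. Section 3 proves the general rate and a criterion for slow convergence. Section 4 constructs the examples, and Section 5 concludes.

## 2. Masked SymNMF Model

### 2.1. The Penalized Model

Let $X\in\mathbb R_+^{n\times n}$ be symmetric. The mask $E\subseteq[n]\times[n]$ is symmetric and contains every $(i,i)$. The operator $\mathcal P_E$ sets the entries outside $E$ to zero. For $\lambda>0$, the model of [1] is

$$
\min_{U,V\in\mathbb R_+^{n\times r}} f(U,V)=\tfrac12\|\mathcal P_E(X-UV^T)\|^2+\tfrac\lambda2\|U-V\|^2. \tag{2.1}
$$

Norms are Euclidean or Frobenius. We write $z=(U,V)$ and measure stationarity by

$$
s(z)=\operatorname{dist}\bigl(0,\nabla f(z)+N_+(z)\bigr),
$$

where $N_+(z)$ is the normal cone of the nonnegative orthant. The data are **noiseless** if $X=U^*U^{*T}$ for some $U^*\in\mathbb R_+^{n\times r}$.

The notation $A\asymp B$ means $cB\le A\le CB$ for positive constants $c,C$. Unless called absolute, constants may depend on the instance and on $\lambda$. In convergence rates they may also depend on the initial point.

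### 2.2. ANLS Algorithm Framework

Starting from $z_0\ge0$, Masked SymANLS [1, Algorithm 2.1] computes

$$
U_{k+1}=\arg\min_{U\ge0}f(U,V_k),\qquad V_{k+1}=\arg\min_{V\ge0}f(U_{k+1},V).
$$

Following [6], we call a nonnegative sequence a **descent sequence** if there are $\kappa_1,\kappa_2>0$ such that, for all $k$,

$$
\kappa_1\|z_{k+1}-z_k\|^2\le f(z_k)-f(z_{k+1}),\qquad s(z_{k+1})\le\kappa_2\|z_{k+1}-z_k\|. \tag{2.2}
$$

**Lemma 1 (cf. [1, 4]).** ANLS generates a bounded descent sequence with $\kappa_1=\lambda/2$. The constant $\kappa_2$ can be chosen uniformly on each sublevel set of $f$.

**Proof.** A bound on $f$ bounds $\|U-V\|$. It also bounds $\operatorname{Tr}(UV^T)$, since the diagonal is observed. Hence it bounds $\|U\|^2+\|V\|^2=\|U-V\|^2+2\operatorname{Tr}(UV^T)$.

Each subproblem is $\lambda$-strongly convex, which gives the first inequality in (2.2). Each block satisfies its optimality condition immediately after its update. The second inequality therefore follows from the Lipschitz continuity of $\nabla f$ on bounded sets. ∎

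The same proof covers exact column-by-column minimization (HALS).

## 3. Convergence Analysis

### 3.1. A General Rate

Given a reference point $z^*\ge0$, put $F=f-f(z^*)$ and $F_k=F(z_k)$. The next lemma is a standard Łojasiewicz argument [6].

**Lemma 2 (Rate from a Gradient Inequality).** Let $p>2$, and suppose that

$$
s(z)\ge c|F(z)|^{1-1/p} \tag{3.1}
$$

for all $z\ge0$ in a ball $B$ around $z^*$. A descent sequence with all $F_k\ge0$ that starts sufficiently near $z^*$ stays in $B$ and satisfies

$$
\sum_{j\ge k}\|z_{j+1}-z_j\|\le CF_k^{1/p}=O\bigl(k^{-1/(p-2)}\bigr).
$$

**Proof.** Assume $F_0\le1$ and $z_0,\dots,z_l\in B$. By (2.2) and (3.1), we have $F_j-F_{j+1}\ge cF_{j+1}^{2-2/p}$ for $j<l$. Thus, for $0<h\le2$, at most $Ch^{2/p-1}$ indices $j\le l$ satisfy $h/2<F_j\le h$.

The squared lengths of the steps leaving these indices sum to at most $h/\kappa_1$. By the Cauchy–Schwarz inequality, their total length is at most $Ch^{1/p}$. If some $F_j$ vanishes, the sequence is constant from then on.

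Summing over $h=F_k,F_k/2,\dots$ bounds the length of the path from $z_k$ to $z_{l+1}$ by $CF_k^{1/p}$. With $k=0$ this gives $z_{l+1}\in B$, so the bound holds for all $l$ by induction. Summing the index counts over $h=F_k,2F_k,\dots$ gives $k\le CF_k^{2/p-1}$, which proves the rate. ∎

**Theorem 1.** Every ANLS sequence converges to a critical point $z^*$ of (2.1), and $\|z_k-z^*\|=O(k^{-\gamma})$ with $\gamma=2^{-9nr}$.

**Proof.** Let $z^*$ be a cluster point. Then $F_k\downarrow0$ and $s(z_k)\to0$, so $z^*$ is critical.

D'Acunto and Kurdyka [13] proved that a real polynomial $g$ of degree $d\ge2$ in $N$ variables satisfies $\|\nabla g\|\ge c|g|^{1-1/p}$ near each of its zeros, with $p=d(3d-3)^{N-1}$. We apply this to $g(w)=F(w\circ w)$ at $\sqrt{z^*}$, where products and roots are entrywise. Here $d=8$ and $N=2nr$.

Since $\|\nabla g(\sqrt z)\|\le2\|\sqrt z\|_\infty\,s(z)$, inequality (3.1) holds with $p=8\cdot21^{2nr-1}\le2^{9nr}$. Lemma 2 now applies to a tail of the sequence. ∎

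**Lemma 3 (Rate from Growth).** If $F(z)\ge c\|z-z^*\|^p$ for $z\ge0$ near $z^*$, then (3.1) holds near $z^*$.

**Proof.** The Bochnak–Łojasiewicz inequality [14] states that an analytic function $g$ vanishing at $z^*$ satisfies $|g(z)|\le C\|z-z^*\|\,\|\nabla g(z)\|$ nearby. Apply it to the restrictions of $F$ to the finitely many coordinate subspaces containing $z^*$.

For $z\ge0$ near $z^*$, the support of $z$ defines one such subspace, and the restricted gradient has norm at most $s(z)$. Hence $F(z)\le C\|z-z^*\|s(z)\le CF(z)^{1/p}s(z)$. ∎

### 3.2. A Criterion for Slow Convergence

Let $D\ge2$ be an integer. We say that $z^*=(U^*,U^*)$ has a **valley of order $D$** if the following conditions hold.

- The function $F$ is nonnegative for all real $U,V$.
- There is a smooth curve $\zeta(t)=(W(t),W(t))\ge0$ with $\zeta(0)=z^*$, and a smooth function $\tau$ near $z^*$ with $\tau(\zeta(t))=t$.
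- For $z\ge0$ near $z^*$,

$$
F(z)\asymp\|z-\zeta(\tau(z))\|^2+\tau(z)^{2D}. \tag{3.2}
$$

The next lemma shows that iterates which come close enough to the curve remain close to it. We write $\tau_k=\tau(z_k)$.

**Lemma 4 (Exact Rate in a Valley).** Suppose that $z^*$ has a valley of order $D$, and fix $\kappa_1,\kappa_2$. There are $K>0$ and $\rho\in(0,1)$ such that every descent sequence starting sufficiently near $z^*$ converges to $z^*$ in one of two ways.

(i) If $F_k<2K\tau_k^{2D}$ for some $k$, then, as $k\to\infty$,

$$
\|z_k-z^*\|\asymp k^{-1/(2D-2)}. \tag{3.3}
$$

(ii) Otherwise, $\|z_k-z^*\|\le C\sqrt{F_0}\,\rho^k$, with $C$ independent of the sequence.

For ANLS, case (i) holds for all $U_0=V_0$ in an open set of positive matrices whose closure contains $U^*$.

**Proof.** Relation (3.2) implies $F(z)\ge c\|z-z^*\|^{2D}$. By Lemmas 2 and 3, the sequence stays in any prescribed neighborhood of $z^*$ if it starts close enough, and the upper bound in (3.3) holds.

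We first obtain a stronger gradient inequality away from the curve. Write $\zeta=\zeta(\tau(z))$. The trapezoidal rule gives

$$
F(z)-F(\zeta)=\tfrac12\langle\nabla F(z)+\nabla F(\zeta),z-\zeta\rangle+O(\|z-\zeta\|^3).
$$

Since $\zeta\ge0$, we have $\langle\nabla F(z),z-\zeta\rangle\le s(z)\|z-\zeta\|$. Since $F$ is smooth and nonnegative, $\|\nabla F(\zeta)\|\le C\sqrt{F(\zeta)}\le C|\tau|^D$. Using $\|z-\zeta\|\le C\sqrt{F(z)}$, we obtain

$$
F\le C\bigl(\tau^{2D}+\sqrt F\,(s+|\tau|^D)+F^{3/2}\bigr).
$$

For large $K$ and $z\ge0$ near $z^*$, it follows that

$$
F(z)\ge K\tau(z)^{2D}\quad\Longrightarrow\quad s(z)\ge c\sqrt{F(z)}.
$$

Together with (2.2), this gives $\rho<1$ such that

$$
F_{k+1}\ge K\tau_{k+1}^{2D}\quad\Longrightarrow\quad F_{k+1}\le\rho^2F_k. \tag{3.4}
$$

In case (ii), this applies at every step. Summing the step lengths, each at most $\sqrt{F_k/\kappa_1}$, proves the claim.

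Now suppose that $F_k<2K\tau_k^{2D}$. Then $|\tau_{k+1}-\tau_k|\le C|\tau_k|^D$. In a sufficiently small neighborhood, this implies

$$
|\tau_{k+1}|\ge|\tau_k|/2,\qquad \tau_{k+1}^{2D}\ge\rho^2\tau_k^{2D}.
$$

If the premise of (3.4) fails, then $F_{k+1}<2K\tau_{k+1}^{2D}$ directly. If it holds, the same inequality follows from $F_{k+1}\le\rho^2F_k$. Thus the condition in (i) persists, and we may shift indices so that it holds from $k=0$.

For $j\le k$, inequality (2.2) and the Cauchy–Schwarz inequality give

$$
|\tau_k-\tau_j|\le C\sqrt{kF_j}\le C_1\sqrt k\,|\tau_j|^D.
$$

Put $h=(2C_1\sqrt k)^{-1/(D-1)}$, with $k$ so large that $h<|\tau_0|$. If $|\tau_k|\le h$, let $j\le k$ be the first index with $|\tau_j|\le h$. Then $|\tau_j|>h/2$ and $|\tau_k-\tau_j|\le|\tau_j|/2$. In every case $|\tau_k|\ge h/4$. Since $|\tau_k|\le C\|z_k-z^*\|$, this proves (3.3).

Finally, choose $K$ so large that $F(\zeta(t))<2Kt^{2D}$ for small $t\ne0$. The strict inequality also holds at nearby positive points $(V,V)$, which gives the open set. ∎

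**Lemma 5 (Recognizing a Valley).** Suppose that $F\ge0$ everywhere and that $F\asymp\|R(U)\|^2+\|U-V\|^2$ near $z^*$ for a smooth map $R$. Let $W(t)\ge0$ and $\tau(U)$ be smooth, with $W(0)=U^*$ and $\tau(W(t))=t$. Assume that, for $U\ge0$ near $U^*$ and small $t$,

$$
\|U-W(\tau(U))\|\le C\|R(U)\|,\qquad \|R(W(t))\|\asymp|t|^D. \tag{3.5}
$$

Then $z^*$ has a valley of order $D$.

**Proof.** Put $e=\|U-W(\tau(U))\|$. Since $R$ is locally Lipschitz, (3.5) gives $\|R(U)\|\le C(e+|\tau|^D)$ and $|\tau|^D\le C(\|R(U)\|+e)\le C\|R(U)\|$. Thus $\|R(U)\|\asymp e+|\tau|^D$, which yields (3.2). ∎

In the applications, one entry of $U$ determines $\tau$. The remaining unknowns are solved for successively, each from an equation with nonzero derivative in that unknown. The implicit function theorem then provides $W$ and the first estimate in (3.5). One equation is left over, and its residual determines $D$.

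## 4. Masks with Slow Convergence

### 4.1. Rank One on Unweighted Networks

For $r=1$, ANLS reads $U_{k+1}=\Psi(V_k)$ and $V_{k+1}=\Psi(U_{k+1})$, where

$$
\Psi(v)_i=\frac{[\mathcal P_E(X)v]_i+\lambda v_i}{\lambda+\sum_{j:(i,j)\in E}v_j^2}. \tag{4.1}
$$

With a full mask this is a rescaled power iteration. A partial mask can instead encode additions and inversions. The idea of building arithmetic from these two operations is borrowed from [15].

**Theorem 2.** For every $m\ge1$, there is a simple graph with $20m+4$ nodes and maximum degree at most five, together with a mask observing at most 20 entries per row, with the following properties. Let $X$ be its adjacency matrix, let $r=1$, and put $u^*=\frac12\mathbf1$.

(i) For every $\lambda>0$, the point $z^*=(u^*,u^*)$ is the unique global minimizer of (2.1) and has a valley of order $2^m$. Hence, on an open set of initial points, ANLS satisfies
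$$\|z_k-z^*\|\asymp k^{-1/(2^{m+1}-2)}.$$

(ii) For every $\lambda>5$ and almost every $U_0=V_0>0$, ANLS satisfies
$$\liminf_{k\to\infty}k^{1/(2^{m+1}-2)}\|z_k-z^*\|>0.$$

**Proof.** *Step 1: A weighted instance.* Take $5m+1$ nodes, partitioned into the groups

$$
\{o_0,e_0\},\qquad \{d_j,e_j\}\ (1\le j\le m),\qquad \{a_j,b_j,o_j\}\ (1\le j<m),\qquad \{a_m,b_m\}.
$$

For each group $G$, observe the whole block $G\times G$ and set it equal to $|G|I$. Also observe the links $o_{j-1}a_j$, $o_{j-1}d_j$ and $d_jb_j$ for $1\le j\le m$, each with value 1. Call this instance $(\bar X,\bar E)$.

By Lagrange's identity, its objective differs by a constant from

$$
\begin{aligned}
\bar F(u,v)={}&\tfrac12\sum_G\Bigl[(u_G^Tv_G-|G|)^2+\sum_{\{i,j\}\subseteq G}(u_iv_j-u_jv_i)^2\Bigr]\\
&+\tfrac12\sum_{\text{links }ij}\bigl[(u_iv_j-1)^2+(u_jv_i-1)^2\bigr]+\tfrac\lambda2\|u-v\|^2.
\end{aligned}
$$

Let $R(u)$ list the residuals $\|u_G\|^2-|G|$ and $u_iu_j-1$. Then $\bar F\ge0$, and $\bar F\asymp\|R(u)\|^2+\|u-v\|^2$ on bounded sets.

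Write $u_{o_j}^2=1+t_j$ and $\tau=t_0$. All equations except that of the last group are solved successively by $u_{e_0}^2=1-t_0$ and

$$
u_{a_j}^2=u_{d_j}^2=\frac1{1+t_{j-1}},\quad u_{b_j}^2=1+t_{j-1},\quad u_{e_j}^2=2-u_{d_j}^2,\quad t_j=-\frac{t_{j-1}^2}{1+t_{j-1}}. \tag{4.2}
$$

Define $t_m$ by the same recursion. The last group has residual $-t_m\asymp t_0^{2^m}$. This residual vanishes only if $t_0=0$, so $(\mathbf1,\mathbf1)$ is the only nonnegative zero of $\bar F$. By Lemma 5, it has a valley of order $2^m$.

*Step 2: Removing the weights.* Replace each node by four nodes, and each observed entry by a fully observed $4\times4$ block $X_{ij}$. The values $0,1,2,3$ become, respectively, the zero matrix, the identity, and the adjacency matrices of $C_4$ and $K_4$. Unobserved entries are set to zero. This gives a simple graph and a mask with the stated sizes.

For blocks $u_i,v_i\in\mathbb R^4$, let $\bar u_i=\|u_i\|$ and $\bar v_i=\|v_i\|$. Expanding the objective gives $F(u,v)=\bar F(\bar u,\bar v)+Q$, where

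$$
Q=\sum_{(i,j)\in\bar E}\bigl(\bar X_{ij}\bar u_i\bar v_j-u_i^TX_{ij}v_j\bigr)+\lambda\sum_i(\bar u_i\bar v_i-u_i^Tv_i).
$$

All row and column sums of $X_{ij}$ equal $\bar X_{ij}$. Hence unit vectors $x,y$ satisfy

$$
\bar X_{ij}-x^TX_{ij}y=\tfrac12\sum_{l,l'}(X_{ij})_{ll'}(x_l-y_{l'})^2,\qquad 1-x^Ty=\tfrac12\|x-y\|^2.
$$

It follows that $Q\ge0$. Moreover, $C_4$ and $K_4$ are connected. For nonnegative blocks with norms near one, we therefore have

$$
Q\asymp\sum_i\Bigl(\|u_i/\bar u_i-\tfrac12\mathbf1\|^2+\|v_i/\bar v_i-\tfrac12\mathbf1\|^2\Bigr).
$$

This proves uniqueness of the minimizer. For the valley, replace each coordinate $W_i(t)$ of the curve in Step 1 by $\frac12W_i(t)\mathbf1$, and evaluate $\tau$ at the block norms. Relation (3.2) then follows from

$$
\|u_i-\tfrac12W_i\mathbf1\|^2=(\bar u_i-W_i)^2+\bar u_iW_i\|u_i/\bar u_i-\tfrac12\mathbf1\|^2.
$$

Lemma 4 completes the proof of (i).

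*Step 3: The fast initial points have measure zero.* Let $\Phi=\Psi\circ\Psi$, and let $J$ be its Jacobian at $u^*$. Since $f(u,v)=f(v,u)$, the Hessian at the interior minimizer $z^*$ has the form

$$
\begin{pmatrix}H_1&H_2\\H_2&H_1\end{pmatrix}\succeq0,\qquad H_1\succ0,\quad H_2=H_2^T.
$$

Thus $J=(H_1^{-1}H_2)^2$ is nonexpansive in the norm defined by $H_1$. Along the valley, (2.2) gives $\Phi(W(t))=W(t)+O(t^2)$. Hence $J$ has eigenvalue 1, and we fix a corresponding left eigenvector $\ell$ of unit length.

With $\rho$ from Lemma 4 and a small $\delta>0$, consider the closed set

$$
\mathcal N=\{v:\ \|\Phi^k(v)-u^*\|\le\delta\rho^k\text{ for all }k\ge0\}.
$$

The difference $\Delta_k$ of two orbits starting in $\mathcal N$ satisfies

$$
\Delta_{k+1}=J\Delta_k+O(\delta\rho^k\|\Delta_k\|).
$$

Nonexpansiveness gives $\|\Delta_k\|\le C\|\Delta_0\|$, uniformly for small $\delta$. Multiplying the recursion by $\ell^T$, summing, and using $\Delta_k\to0$ gives $|\ell^T\Delta_0|\le C\delta\|\Delta_0\|$. If $C\delta<1$, each line parallel to $\ell$ meets $\mathcal N$ at most once. By Fubini's theorem, $\mathcal N$ is null.

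The map $\Psi$ is analytic on $\mathbb R^n$. Its Jacobian at zero is $I+X/\lambda$, which is invertible for $\lambda>5$. Thus $\Psi$ is a local diffeomorphism outside a null set, and $\bigcup_k\Phi^{-k}(\mathcal N)$ is null.

By Theorem 1, a run starting outside this union converges. If its limit differs from $z^*$, claim (ii) is immediate. Otherwise its tails cannot be in case (ii) of Lemma 4, so (3.3) holds. ∎

For illustration, take $m=3$, so that the graph has 64 nodes and the rate is $k^{-1/14}$. Setting $t_0=1/2$ in (4.2) gives $t_3=-1/870$. The resulting factor is at distance greater than $0.36$ from $u^*$, while its objective gap is $t_3^2/2<10^{-6}$. A run started there meets the objective-change stopping test of [1].

### 4.2. Noiseless Data of Small Rank

For noiseless data we use $R(U)=\mathcal P_E(UU^T-X)$. Then $F=f\ge0$, and $F\asymp\|R(U)\|^2+\|U-V\|^2$ on bounded sets. We call the instance **identifiable** if $U^*$ is the only nonnegative solution of $R(U)=0$, up to column permutations.

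The constructions contain $r$ **anchors**, whose rows in $U^*$ are the unit vectors $\mathbf e_1,\dots,\mathbf e_r$. All entries between anchors are observed. Let $B\ge0$ be the anchor block of $U$. If $R(U)=0$, then $BB^T=I$, so $B$ is a permutation matrix. Near $B=I$, the inequalities $(BB^T)_{kl}\ge B_{kl}B_{ll}$ for $k\ne l$ and the diagonal equations give

$$
\|B-I\|\le C\|R(U)\|.
$$

Consequently, observing the pair formed by node $i$ and anchor $k$ gives $U_{ik}=U^*_{ik}+O(\|R(U)\|)$ near $U^*$. We say that this entry is **pinned**. Anchors are held fixed along all the curves $W(t)$ below.

**Theorem 3.** For $r\ge3$ and $n\ge r+2$, there is an identifiable noiseless instance with a valley of order $2^{n-r-1}$ for every $\lambda>0$. In particular, at rank three the ANLS error has exact order $k^{-1/(2^{n-3}-2)}$ on an open set of initial points.

**Proof.** Let $m=n-r$, and let $S(x_1,x_2,x_3)=(x_2,x_3,x_1)$. Besides the anchors, take nodes $1,\dots,m$ with rows $S^{j-1}(1,2,4)$, followed by $r-3$ zeros. Pin every entry of these rows that equals 4 or 0. Observe the diagonal and the pairs $(j,j+1)$.

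Write the first three entries of row $j$ as $S^{j-1}(a_j,b_j,4)$. The equations are

$$
a_j^2+b_j^2=5,\qquad a_jb_{j+1}+4b_j+4a_{j+1}=14. \tag{4.3}
$$

As the leftover equation, pin $a_m=1$.

If $(a_{j+1},b_{j+1})=(1,2)$, then (4.3) gives $a_j+2b_j=5$. Equality in the Cauchy–Schwarz inequality forces $(a_j,b_j)=(1,2)$. Backward induction from $j=m$ proves identifiability.

Now put $a_j=1+t_j$ and $\tau=t_1$. Solving (4.3) near the solution gives

$$
b_j=2-\tfrac12t_j-\tfrac5{16}t_j^2+O(t_j^3),\qquad t_{j+1}=\tfrac5{14}t_j^2+O(t_j^3).
$$

The second equation is solvable because, after eliminating $b_{j+1}$, its derivative in $t_{j+1}$ is $7/2$. The leftover residual is $t_m\asymp t_1^{2^{m-1}}$. Lemmas 5 and 4 give the result. ∎

Rank three cannot be lowered.

**Theorem 4.** Let $r\le2$. If ANLS converges to an isolated nonnegative zero $z^*$ of $f$, then $\|z_k-z^*\|=O(k^{-1/2})$.

**Proof.** We have $z^*=(U^*,U^*)$. Let $U\ge0$ be near $U^*$, and put $\varepsilon=\|R(U)\|$. By the diagonal equations, rows that vanish in $U^*$ have norm at most $\sqrt\varepsilon$ in $U$. The norms of the other rows are correct up to $O(\varepsilon)$.

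For $r=2$, let $\phi_i\in[0,\pi/2]$ be the polar angles of these other rows. Each observed pair among them satisfies $\cos(\phi_i-\phi_j)=\cos(\phi_i^*-\phi_j^*)+O(\varepsilon)$. Near $U^*$, this implies

$$
\phi_i-\phi_j=\phi_i^*-\phi_j^*+O(\sqrt\varepsilon).
$$

The exact linear equations, together with $0\le\phi_i\le\pi/2$, define a polyhedron whose points give zeros of $f$. By isolation, this polyhedron is $\{\phi^*\}$. Hoffman's theorem [16] bounds the distance to a nonempty polyhedron by a constant times the constraint violation, so $\|\phi-\phi^*\|=O(\sqrt\varepsilon)$.

In both ranks, $\|U-U^*\|\le C\sqrt\varepsilon$, and hence $F\ge c\|z-z^*\|^4$. Apply Lemmas 3 and 2 with $p=4$. ∎

### 4.3. Dependence on the Rank

Theorem 3 performs one squaring per node. To perform about $r$ squarings per node, different observations involving the same row must not interfere. We arrange this with the induced matchings studied by Ruzsa and Szemerédi [17]. A matching is **induced** if no other edge of the graph joins two of its vertices.

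**Lemma 6 (One Squaring per Edge).** Let $H$ be a bipartite graph with $N$ vertices and $m\ge1$ edges, partitioned into $q$ induced matchings. If $r\ge9q+9$ and $n\ge3N+2r$, there is an identifiable noiseless instance with a valley of order $2^m$ for every $\lambda>0$.

**Proof.** We specify a matrix $U^*$ of zeros and ones and put $X=U^*U^{*T}$. Some entries equal to one are designated as variables and written as $1+x$. All other entries outside the anchors are pinned. We use two kinds of observations.

- A **tie** joins two variables $1+x$ and $1+x'$ in columns $k\ne l$ of one row. We observe that row against a fully pinned auxiliary node with row $\mathbf e_k+\mathbf e_l$. The equation is $x+x'=0$. Ties using the same columns share an auxiliary node.
- An **arc** is an observed pair of nodes to which a block of two columns is assigned. In this block, its tail holds $(1+x,1)$ and its head holds $(1+\xi,1+y)$. Provided the rows share no other nonzero column, the equation is
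$$x+\xi+x\xi+y=0. \tag{4.4}$$
A **wire** is an arc with $\xi$ pinned to zero, so that $y=-x$.

*Squaring.* Represent each vertex $i$ of $H$ by two nodes $i,i'$. For an edge $ij$ in matching $l$, with $i$ on the left, introduce the four arcs

$$
i\to j\to i'\to j'\to i.
$$

They use the column blocks $(l,1),\dots,(l,4)$ and have variables indexed by $1,\dots,4$. Make the first three arcs wires. Tie $y_1$ to $x_2$, $y_2$ to $x_3$, $y_3$ to $x_4$, and $x_1$ to $\xi_4$. Then $x_4=x_1$ and $\xi_4=-x_1$, so (4.4) gives $y_4=x_1^2$.

*Composition at a vertex.* Give each left node $i$ variables $h_{i,0},\dots,h_{i,q}$ in $q+1$ further columns. If $i$ has an edge in matching $l$, tie $h_{i,l-1}$ to the variable $x_1$ of that edge, and tie its $y_4$ to $h_{i,l}$. Otherwise tie $h_{i,l-1}$ directly to $h_{i,l}$. This gives

$$
h_{i,q}=\pm h_{i,0}^{\,2^{\deg i}}.
$$

*Composition between vertices.* Order the left vertices. Join each to the next by two wires through a new connector node, with a tie at the connector. Tie the input of these wires to $h_{i,q}$, and their output to the next vertex's $h_{\cdot,0}$. Along the resulting path, assign three new column blocks cyclically.

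*The diagonal.* The arcs form a bipartite graph, with the copies of the left vertices on one side. Reserve one further column for each side. Give each node of this graph a slack variable in the column of its side. Its diagonal equation determines this variable smoothly, since the entry equals one at $U^*$.

*Absence of interference.* Consider an arc arising from an edge $ij$ in matching $l$. Since the matchings are induced, only matching $l$ covers both $i$ and $j$. Among the four blocks of that matching, the endpoints of the arc share only its own block. The cyclic assignment gives the same property on the connecting path, and copies of right vertices use no path blocks. The $h$-columns and each slack column occur on one side only. Thus (4.4) is the equation of every arc.

*Size.* The construction uses $8q+(q+1)+6+2=9q+9$ columns. The ties use at most $7q+9\le r$ column pairs. Including anchors and connectors, there are at most $3N+2r$ nodes. Unused columns are zero outside the anchors, and additional nodes are fully pinned copies of an anchor.

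Finally, let $\tau=h_{i,0}$ for the first left vertex. Each remaining variable, apart from the slack variables, is determined from earlier ones by an equation in which it has coefficient one. At the last left vertex we obtain $h_{i,q}=\pm\tau^{2^m}$. Pin this variable to zero as the leftover equation. An exact solution must then have $\tau=0$, which proves identifiability. Lemma 5 gives the valley. ∎

**Theorem 5.** Let $r\ge3$. There is an identifiable noiseless instance on $n$ nodes that has a valley of order $2^m$ for every $\lambda>0$, where

(i) $m\ge nr/300$ if $n\ge2^r$;

(ii) $m\ge nr\exp(-C\sqrt{\log r})$ if $n\ge4r$, with an absolute constant $C$.

**Proof.** (i) For $r<52$, Theorem 3 gives $m=n-r-1\ge n/2$, which suffices. For $r\ge52$, put $d=\lfloor(r-9)/18\rfloor\ge r/36$.

Classify the edges of the $d$-dimensional cube by their direction and by the parity of their other coordinates. The $2d$ classes are induced matchings. Let $H$ consist of as many disjoint cubes as $3N+2r\le n$ allows. Since $n\ge2^r$, we have $N\ge n/4$. Lemma 6 applies with $q=2d$ and $m=dN/2\ge nr/288$.

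(ii) Theorem 3 covers $r<36$. Otherwise put $q=\lfloor r/9\rfloor-1\ge r/18$. By Behrend's theorem [18], there is a set $A\subseteq[q]$ with $|A|\ge q\exp(-C\sqrt{\log q})$ that has no nonconstant three-term arithmetic progression.

As in [17], take vertex classes $[2q]$ and $[3q]$, with the disjoint matchings

$$
\{(l+a,\ l+2a):a\in A\},\qquad l\in[q].
$$

If $(l+a,l+2a')$ is an edge with $a,a'\in A$, then $2a'-a\in A$, so $a=a'$. The matchings are therefore induced.

Let $H$ consist of $\lfloor n/(30q)\rfloor\ge n/(60q)$ disjoint copies of this graph. Then $3N+2r\le n$ and $m\ge n|A|/60$. Lemma 6 gives the claim after enlarging $C$. ∎

Let $\gamma(n,r)$ be the supremum of all $\gamma$ such that every ANLS run with $n$ nodes and rank $r$ approaches its limit at rate $O(k^{-\gamma})$. The implied constant may depend on the run.

**Theorem 6 (Worst-Case Exponent).** For $n\ge\max\{6,2^r\}$,

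$$
2^{-9nr}\le\gamma(n,r)\le2^{-nr/300}.
$$

The same bounds hold if $\lambda$ is fixed at any positive value.

**Proof.** The first inequality is Theorem 1. By Lemma 4, a valley of order $2^m$ gives $\gamma(n,r)\le1/(2^{m+1}-2)\le2^{-m}$. For $r\ge3$, apply Theorem 5(i).

For $r\le2$, use the weighted instance in Step 1 of Theorem 2 with $m=\lfloor(n-1)/5\rfloor\ge n/10$. Pad it with nodes whose only observation is a zero diagonal entry, and initialize their rows at zero. If $r=2$, also initialize the second column at zero. ANLS preserves these zero rows and columns, so the rank-one rate is unchanged. ∎

## 5. Conclusion and Future Work

With an observed diagonal, the convergence theorem of [1] extends to convergence of the whole sequence at a polynomial rate. For $n\ge\max\{6,2^r\}$, however, the best universal exponent is $2^{-\Theta(nr)}$, and no fixed choice of the penalty improves this order. Neither a unique minimizer, nor bounded degree, nor noiseless data of rank at least three excludes an exponentially small exponent.

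For $\log_2n<r\le n/4$, our bounds on $\log(1/\gamma(n,r))$ still differ by a factor $\exp(O(\sqrt{\log r}))$. The results also leave open the behavior on random masks, and do not establish the cause of the running times reported in [1].
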